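# A Short Proof of the Emergent Asymmetry of Precision and Recall in High Dimensions, with a Correction at the Boundary

Claude

*Autonomous unpublished manuscript*

## Abstract

Precision and Recall for generative models are usually computed from a $K$-nearest-neighbors estimate of a support. Khayatkhoei and AbdAlmageed (2023) stated that, for subexponentially many real samples on a high dimensional sphere, Precision tends to 1 for generated distributions inside the sphere and to 0 for those outside. We derive this asymmetry from one observation: a random point of the sphere almost always lies on the same side of a bisecting hyperplane as the center. The argument is a few lines long, treats both sides at once, and uses no special functions. It proves the outside claim in full, under weaker density assumptions than the original proof uses. The inside claim is false as stated: for uniform distributions, fixed $K$ and a growing sample, the expected Precision tends to $1-e^{-K}$. We prove it for every $K$ when the generated mass avoids a vanishing layer at the sphere, and show that without this condition it holds exactly when $K\to\infty$.

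## 1. Introduction

A generative model can fail by producing unrealistic samples or by missing part of the real data. Precision and Recall (Sajjadi et al., 2018) were designed to tell these failures apart, and we study the widely used version of Kynkäänniemi et al. (2019).

Let $p_r$ and $p_g$ be the real and generated distributions on $\mathbb R^d$, with supports $S_r$ and $S_g$. Draw $x_1,\dots,x_N$ independently from $p_r$. For $1\le K<N$, let $N_K(x_i)$ be the closed ball about $x_i$ whose radius is the distance to its $K$-th nearest neighbor among the other samples. Put $\hat S_r=\bigcup_i N_K(x_i)$, and define $\hat S_g$ likewise from generated samples. Then

$$\mathrm{Precision}=p_g(\hat S_r),\qquad \mathrm{Recall}=p_r(\hat S_g).$$

Khayatkhoei and AbdAlmageed (2023) discovered that in high dimensions these metrics treat the two sides of a support very differently. Their main theorem has two parts, their Propositions 3.1 and 3.2. In both, $S_r$ is the boundary of a ball $B$, the distributions are absolutely continuous on their supports, and $N$ is *subexponential*, meaning that $N\epsilon^{-d}\to0$ for every $\epsilon>1$. The claims are that, with high probability as $d\to\infty$:

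- **(In)** If $S_g=B$, then $\mathrm{Precision}\to1$.
- **(Out)** If $S_g=B_o\setminus\operatorname{int}B$ for a larger ball $B_o\supset B$, not necessarily concentric, then $\mathrm{Precision}\to0$.

Since the distributions change with $d$, these claims need some uniformity in $d$. The original proofs take absolute continuity to mean that each distribution is within a constant factor of the uniform distribution on its support. They hold this factor, and the ratio of the radii of $B_o$ and $B$, fixed as $d$ grows. We call this the *standing assumption*.

Our main contribution is a short proof of the asymmetry, contained entirely in Appendices A and B. It establishes (Out) at full strength. No proof can do the same for (In), because (In) is false even under the standing assumption. We therefore disprove it and prove two corrected forms.

Section 2 gives an elementary counterexample. Section 3 presents the asymmetry, and Section 4 determines for which $K$ the original form of (In) is true. We discuss related works in Section 5 and remaining questions in Section 6.

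## 2. A Motivating Example

We first look at a case small enough to compute. Let $B$ be the unit ball, let $p_r$ be uniform on $\partial B$, and let $p_g$ be uniform on $B$. Fix $N$ and $K$. A generated point has the form $y=\rho x_0$, with $x_0$ uniform on the sphere and $\rho^d$ uniform on $[0,1]$. Thus $\rho=1+O_{\mathbb P}(1/d)$, and

$$\|x_i-x_j\|^2=2-2\langle x_i,x_j\rangle,\qquad \|y-x_j\|^2=2-2\langle x_0,x_j\rangle+O_{\mathbb P}(1/d).$$

Write $x_0,\dots,x_N$ as normalized independent standard Gaussian vectors. By the multivariate central limit theorem, the variables $\sqrt d\,\langle x_i,x_j\rangle$, $0\le i<j\le N$, converge jointly to independent standard normals. So all orderings of the pairwise distances among $y,x_1,\dots,x_N$ become equally likely.

For $N=2$ and $K=1$, the point $y$ is uncovered exactly when $x_1x_2$ is the strictly shortest side of the triangle $x_1x_2y$. Hence

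$$\mathbb E[\mathrm{Precision}]\to\tfrac23,$$

which contradicts (In). For any other fixed $N$ and $K$, the point $y$ is uncovered whenever its $N$ distances are the $N$ largest, so the limit is again less than 1. Section 4 shows that letting $N$ grow does not help.

The example also shows why (Out) needs control of the densities. Let $p_g$ spread mass $1-1/d$ uniformly on $\{1\le\|y\|\le1+1/d\}$ and the rest uniformly on $\{1\le\|y\|\le2\}$. This distribution is absolutely continuous and has $\rho=1+O_{\mathbb P}(1/d)$, so for $N=2$ the limit is again $2/3$.

The error in the original argument concerns the set of points of the sphere at distance less than $\sqrt2$ from a given sample. It is estimated as a cap of fixed angle below $\pi/2$, which would be exponentially small. In fact it is an open hemisphere, of measure $1/2$. The original proof of (Out) applies the same estimate to the opposite hemisphere.

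## 3. Emergent Asymmetry from a Bisecting Hyperplane

Both counterexamples put the generated mass very close to the sphere. In this section we show that away from the sphere, $\hat S_r$ behaves like the solid ball $B$.

The metrics are invariant under translation and scaling, so let $B$ be the closed unit ball about the origin, with $d\ge3$. Let $\sigma$ be the uniform probability measure on $S_r=\partial B$. We write $p_r\le M\sigma$ when $p_r$ has density at most $M$ with respect to $\sigma$; this forces $M\ge1$. Unless stated otherwise, $K$, $M$ and $N$ may depend on $d$.

Whether $y$ belongs to $N_K(x_i)$ depends on whether $x_i$ is closer to $y$ or to another sample $x_j$. For the center of the sphere this comparison is trivial: the center is closer to $y$ exactly when $\|y\|<1$. The sample $x_i$ gives the same answer unless the bisector of $y$ and $x_j$ separates it from the center, and that is exponentially unlikely.

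**Proposition 3.1.** *Let $p_r\le M\sigma$ and $0<\delta\le1$, and fix $y\in\mathbb R^d$ with $\big|\|y\|-1\big|\ge\delta$. With probability at least*

$$1-MN^2e^{-d\delta^2/8},$$

*the point $y$ lies in every ball $N_K(x_i)$ if $y\in B$, and in none of them if $y\notin B$.*

*Proof.* In Appendix A.

Both halves of the asymmetry follow by averaging over $y$. Define the boundary layer

$$L=\big\{y:\ \big|\|y\|-1\big|<\delta_d\big\},\qquad \delta_d=4\sqrt{\frac{\log(MNd)}{d}}.\tag{1}$$

Its width tends to zero when $M$ and $N$ are subexponential. The next two limits hold almost surely, however the samples in different dimensions are coupled, and hence also in probability. We begin with the inside case.

**Proposition 3.2.** *Let $p_r\le M\sigma$, with $M$ and $N$ subexponential. Let $p_g$ be any distribution on $B$ with $p_g(L)\to0$. Then, for any choice of $1\le K<N$,*

$$\lim_{d\to\infty}\mathrm{Precision}=1.$$

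*Proof.* In Appendix B.

The hypothesis holds whenever $\|y\|$, for $y\sim p_g$, has a fixed law with no atom at 1. This includes absolutely continuous distributions with full support $B$. It also includes the smaller concentric spheres on which the asymmetry was first observed. In the outside case no such hypothesis is needed, because the layer holds a negligible share of the volume.

**Proposition 3.3.** *Let $B_o\supset B$ be a ball of radius $R_o$, with $\liminf_{d\to\infty}R_o>1$. Let $p_r\le M\sigma$, and let $p_g$ be at most $M$ times the uniform distribution on $B_o\setminus\operatorname{int}B$. If $M$ and $N$ are subexponential then, for any choice of $1\le K<N$,*

$$\lim_{d\to\infty}\mathrm{Precision}=0.$$

*Proof.* In Appendix B.

This contains (Out) under the standing assumption. Only upper bounds on the densities are required, and these may grow with $d$. Exchanging $p_r$ and $p_g$ gives the corresponding statements for Recall.

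The original argument treats the two sides separately. It uses incomplete beta formulas for caps, Stirling's approximation, a case distinction on $R_o$, and the volume of an intersection of two balls. The proof here uses the distance from a point to a hyperplane, an elementary cap bound that we prove, and a union bound.

## 4. Precision at the Boundary

It remains to treat distributions on $B$ that concentrate in the layer $L$, as the uniform distribution does. Here the number of neighbors decides the outcome. If it grows, then (In) holds with no condition on $p_g$.

**Proposition 4.1.** *Let $M^{-1}\sigma\le p_r\le M\sigma$, and let $p_g$ be any distribution on $B$. Then*

$$\mathbb E[1-\mathrm{Precision}]\le\frac{M^2}{K}+MNe^{-d/8}.$$

*Proof.* In Appendix C.

This is the only place where we use a lower bound on a density. If $K$ stays fixed, the failure seen in Section 2 persists for growing samples.

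**Proposition 4.2.** *Let $p_r=\sigma$, let $p_g$ be uniform on $B$, and fix $K$. If $N\to\infty$ and $N$ is subexponential, then*

$$\lim_{d\to\infty}\mathbb E[\mathrm{Precision}]=1-e^{-K}.$$

*Proof.* In Appendix D.

Proposition 4.2 serves only to show that a correction is necessary, and none of the earlier propositions depends on it. For the common choice $K=5$ the limit is about $0.993$, so the discrepancy is easy to miss in an experiment.

We conclude that, under the standing assumption, **(In) holds for all admissible distributions if and only if $K\to\infty$**, with convergence in probability. Sufficiency follows from Proposition 4.1 and Markov's inequality. If $K\not\to\infty$, pass to a subsequence of dimensions on which $K$ is constant and $N$ is either constant or tends to infinity. The arguments of Section 2 and Appendix D apply along this subsequence, and give a limiting expected Precision below 1 for the uniform distributions.

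## 5. Related Works

**Nearest-Neighbor Metrics.** The asymmetry, and the spherical model used to study it, are due to Khayatkhoei and AbdAlmageed (2023). Naeem et al. (2020) computed the expectations of the related Density and Coverage metrics for identical distributions. Salvy et al. (2026) connect failures of these metrics to hubness, and Vashist et al. (2026) give examples in which the estimated supports are much too large. We know of no other proof of (In) or (Out), and of no earlier counterexample to (In).

**Concentration of Distances.** It is well known that distances concentrate in high dimensions (Beyer et al., 1999; Pestov, 2008). It is also known that nearest-neighbor comparisons then favor the population of smaller variance (Hall et al., 2005; Chan and Hall, 2009), or the points nearer the center (Radovanović et al., 2010). Proposition 3.1 is a quantitative instance of this principle, in which the bisector lets us compare two distances without estimating either. The cap bound in Appendix A and its proof by an enclosing ball are classical (Ball, 1997, Lemma 2.2; Tkocz, 2012).

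**Poisson Limits for Neighbor Counts.** Newman et al. (1983) studied the high dimensional Poisson limit for the number of points having a given point as their nearest neighbor. For a homogeneous Poisson process, Yao and Simons (1996) showed that the counts for different neighbor ranks become independent Poisson variables of mean 1. The constant $e^{-K}$ in Proposition 4.2 is the counterpart of their result for a finite sample on a sphere and a query in the ball. We prove it directly by factorial moments, a standard method also used for random projections on spheres by Benjamini et al. (2009).

## 6. Conclusion

Outside a vanishing layer, the $K$-nearest-neighbors estimate of a high dimensional sphere classifies a point as the solid ball does, because every sample makes the same distance comparisons as the center. This one fact gives both sides of the emergent asymmetry. For distributions in the ball that concentrate in the layer, saturation is guaranteed only when $K$ grows. Two questions remain. The first is to describe the whole transition of Precision from 1 to 0 across the layer. The second is to find conditions under which the asymmetry holds for boundaries of more general compact sets, as Khayatkhoei and AbdAlmageed conjectured.

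## A. Proof of Proposition 3.1

*Proof.* For a unit vector $v$ and $0<h\le\frac12$, we have the cap bound

$$\sigma\{x:\langle x,v\rangle\ge h\}\le(1-h^2)^{d/2}\le e^{-dh^2/2}.\tag{2}$$

Indeed, for $x$ in the cap and $0\le s\le1$, we have $\|sx-hv\|^2\le s^2-2sh^2+h^2\le1-h^2$, where by convexity the last step need only be checked at $s=0,1$. So the cone joining the origin to the cap lies in a ball of radius $\sqrt{1-h^2}$. The cone's share of the volume of $B$ is the measure of the cap, which gives (2).

Now fix $i\ne j$ and condition on $x_j$. The bisector of $y$ and $x_j$ is the hyperplane $\{z:2\langle z,y-x_j\rangle=\|y\|^2-1\}$. Its distance from the origin is

$$\frac{\big|\|y\|^2-1\big|}{2\|y-x_j\|}\ge\frac{\big|\|y\|^2-1\big|}{2(\|y\|+1)}\ge\frac\delta2.$$

By independence and (2), $x_i$ lies strictly on the origin's side of the bisector, except with probability at most $Me^{-d\delta^2/8}$. A union bound shows that, except with probability at most $MN^2e^{-d\delta^2/8}$,

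$$\operatorname{sign}\big(\|x_i-y\|-\|x_i-x_j\|\big)=\operatorname{sign}\big(\|y\|-1\big)\qquad\text{for all } i\ne j.$$

For each $i$, take $x_j$ to be the $K$-th nearest neighbor of $x_i$. ∎

## B. Proof of Propositions 3.2 and 3.3

*Proof.* Let $Z_d=p_g\big((\hat S_r\triangle B)\setminus L\big)$, where $\triangle$ denotes symmetric difference. Then

$$\big|\mathrm{Precision}-p_g(B)\big|\le Z_d+p_g(L).$$

For large $d$ we have $\delta_d\le1$, so Proposition 3.1, Fubini's theorem and (1) give $\mathbb E Z_d\le MN^2(MNd)^{-2}\le d^{-2}$. This is summable, so $Z_d\to0$ almost surely.

In Proposition 3.2, $p_g(B)=1$ and $p_g(L)\to0$ by hypothesis. In Proposition 3.3, $p_g(B)=0$ and, once $1+\delta_d\le R_o$,

$$p_g(L)\le M\,\frac{(1+\delta_d)^d-1}{R_o^d-1}\le M\Big(\frac{1+\delta_d}{R_o}\Big)^d\to0.\qquad∎$$

## C. Proof of Proposition 4.1

*Proof.* By Fubini's theorem it suffices to bound $\mathbb P[y\notin\hat S_r]$ for a fixed $y\in B$. Choose a unit vector $u$ such that $y$ lies on the segment from $0$ to $u$. Let $x_*$ be the sample nearest to $u$, which is almost surely unique. Let $Q$ count the other samples within distance $\|x_*-u\|$ of $x_*$.

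By (2) with $h=\frac12$, we have $\|x_*-u\|>1$ except with probability at most $MNe^{-d/8}$. When this holds, convexity gives

$$\|x_*-y\|\le\max(\|x_*\|,\|x_*-u\|)=\|x_*-u\|,$$

so $y\notin N_K(x_*)$ forces $Q\ge K$.

To bound $\mathbb EQ$, put $a=p_r\{z:\|z-u\|\le\|x_1-u\|\}$. This variable is uniform on $[0,1]$, since $\|x_1-u\|$ has no atoms. Given $x_1$, the cap of the same radius about $x_1$ has the same $\sigma$-measure, so it contains $x_2$ with probability at most $M^2a$. Independently, $x_3,\dots,x_N$ are all farther from $u$ than $x_1$ with probability $(1-a)^{N-2}$. Summing over ordered pairs of samples,

$$\mathbb EQ\le N(N-1)\int_0^1M^2a(1-a)^{N-2}\,da=M^2.$$

Markov's inequality gives $\mathbb P[Q\ge K]\le M^2/K$. ∎

## D. Proof of Proposition 4.2

*Proof.* Under $p_g$, the variable $\|y\|^d$ is uniform on $(0,1)$. By rotation invariance and bounded convergence, it suffices to fix $w\in(0,1)$, take $y=\rho u$ with $\rho=w^{1/d}$ and $u$ a unit vector, and prove that $\mathbb P[y\notin\hat S_r]\to e^{-K}$. We show that

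$$W=\#\{i:y\in N_K(x_i)\}$$

converges in law to a Poisson variable of mean $K$. By the method of factorial moments, it is enough to prove that $\mathbb E[W(W-1)\cdots(W-m+1)]\to K^m$ for every fixed $m\ge1$.

**Cap estimates.** For $-1\le t\le1$, put

$$F(t)=\sigma\{x:\langle x,u\rangle\ge t\}=c_d\int_t^1(1-\xi^2)^{(d-3)/2}\,d\xi,$$

where $c_d$ is the normalizing constant. For $x\in S_r$ with $\langle x,u\rangle=t$, define

$$D(x)=\{z\in S_r:\|z-x\|<\|y-x\|\}=\{z\in S_r:\langle z,x\rangle>t'\},\qquad t'=\rho t+\tfrac12(1-\rho^2).$$

Then $y\in N_K(x_i)$ exactly when fewer than $K$ other samples lie in $D(x_i)$.

We have $1-t'=\rho(1-t)+\frac12(1-\rho)^2$, so $t'\le\varphi(t)$, where $\varphi(\xi)=1-\rho(1-\xi)$. Since $\varphi(\xi)\ge\xi$ on $[-1,1]$, we also have $1-\varphi(\xi)^2\ge\rho(1-\xi^2)$. Changing variables by $\varphi$ gives

$$F(t')\ge F(\varphi(t))\ge\rho^{(d-1)/2}F(t)\ge wF(t).\tag{3}$$

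For $0<t<1$, integration by parts gives

$$F(t)=\frac{c_d(1-t^2)^{(d-1)/2}}{(d-1)t}-c_d\int_t^1\frac{(1-\xi^2)^{(d-1)/2}}{(d-1)\xi^2}\,d\xi.$$

The subtracted term is at most $F(t)/((d-1)t^2)$. Therefore

$$F(t)\sim\frac{c_d(1-t^2)^{(d-1)/2}}{(d-1)t}\qquad\text{whenever } t\sqrt d\to\infty.\tag{4}$$

Now fix $s>0$ and choose $t$ with $F(t)=s/N$. Since $N$ is subexponential, (2) gives $\limsup t\le0$. Since $N\to\infty$ and $\sqrt d\,\langle x_1,u\rangle$ is asymptotically standard normal, $t\sqrt d\to\infty$. In particular $t\to0$. Also $|t'-t|\le2(1-\rho)=O(1/d)$, so $t'/t\to1$ and $d\,(t'^2-t^2)\to0$. It follows from (4) that

$$NF(t')\to s,\qquad NF(\tfrac43t')\to0.\tag{5}$$

**Factorial moments.** Write $t_i=\langle x_i,u\rangle$. The variables $s_i=NF(t_i)$ are independent and uniform on $[0,N]$. Let $q_d(s_1,\dots,s_m)$ be the conditional probability, given $s_1,\dots,s_m$, that $y\in N_K(x_i)$ for all $i\le m$. Then

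$$\mathbb E[W(W-1)\cdots(W-m+1)]=\frac{N(N-1)\cdots(N-m+1)}{N^m}\int_{[0,N]^m}q_d\;ds_1\cdots ds_m.\tag{6}$$

We first find the limit of $q_d$ for fixed $s_1,\dots,s_m>0$. Conditionally, $x_i=t_iu+\sqrt{1-t_i^2}\,v_i$ for $i\le m$, where the $v_i$ are independent uniform unit vectors in $u^\perp$. For $i\ne j$ we have $\mathbb E\langle v_i,v_j\rangle^2=1/(d-1)$, so

$$\langle x_i,x_j\rangle=t_it_j+O_{\mathbb P}(d^{-1/2})=o_{\mathbb P}(t_i').$$

Thus, with probability tending to 1, all distinct $i,j\le m$ satisfy $x_j\notin D(x_i)$ and $0<\|x_i+x_j\|\le\frac32$. Every $z\in D(x_i)\cap D(x_j)$ has $\langle z,x_i+x_j\rangle>2\min(t_i',t_j')$. On this event, (5) therefore gives

$$\sigma\big(D(x_i)\big)=\frac{s_i+o(1)}N,\qquad\sigma\big(D(x_i)\cap D(x_j)\big)\le F\big(\tfrac43\min(t_i',t_j')\big)=o(1/N).$$

With probability tending to 1, none of the other $N-m$ samples falls in two of these caps. By the Poisson limit of the multinomial distribution, their counts in the $m$ caps converge to independent Poisson variables with means $s_1,\dots,s_m$. Hence

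$$q_d(s_1,\dots,s_m)\to\prod_{i=1}^m\ \sum_{k=0}^{K-1}e^{-s_i}\frac{s_i^k}{k!}.$$

To pass to the limit in (6), take any $(s_1,\dots,s_m)\in[0,N]^m$ and let $s_*=\max_is_i$. By (3), the cap $D(x_i)$ of a maximizing index has measure $\alpha\ge ws_*/N$. The number $T$ of the other $N-m$ samples in this cap is binomial, so for $N\ge2m$,

$$q_d\le\mathbb P[T<K]\le2^K\,\mathbb E\,2^{-T}=2^K(1-\alpha/2)^{N-m}\le2^Ke^{-ws_*/4}.$$

This bound is integrable on $[0,\infty)^m$. Since $\int_0^\infty e^{-s}s^k/k!\,ds=1$ for every $k$, dominated convergence shows that (6) tends to $K^m$. Therefore $\mathbb P[W=0]\to e^{-K}$. ∎
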